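# On Finite-Step Estimation of Elementary Chirp Parameters up to the Exact Outlier Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mittal, Kundu and Mitra recently gave a finite-step estimator for the elementary chirp model that is designed to resist outliers, but their theorems concern data without outliers. Here $m$ of the $N$ observations may be replaced by arbitrary values at arbitrary positions. We assume a fixed and known number of components, nonzero amplitudes with a known bound, and no two frequency rates differing by a rational multiple of $2\pi$. The errors are i.i.d. with a bounded, circularly symmetric, unimodal density, and need no moments. We determine the outlier fraction $\alpha^*$ above which the true rates cannot be distinguished from other rates. Below $\alpha^*$, a randomized algorithm with $O(N\log^{10}N)$ operations estimates the rates with error $O_p(N^{-5/2}+mN^{-3})$, which is the optimal order for Gaussian errors. The estimator is asymptotically normal if $m=o(\sqrt N)$. For one component with amplitude $A$ in Gaussian noise of variance $\sigma^2$, we show that $\alpha^*=\frac16\operatorname{erf}(\sqrt3|A|/(2\sigma))$. For any number of components, $\alpha^*\to1/6$ as the noise scale tends to zero.

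*Keywords:* Frequency rate, elementary chirp, adversarial outliers, breakdown point, finite-step algorithm, asymptotic normality.

## 1. Introduction

The multiple component elementary chirp (MCEC) model is

$$y^0(t)=f_{\theta^0}(t)+\epsilon(t),\qquad f_\theta(t)=\sum_{k=1}^pA_ke^{i\beta_kt^2},\qquad t=1,\dots,N. \tag{1}$$

The complex amplitudes $A_k^0$ and the frequency rates $\beta_k^0$ are unknown, and $p$ is fixed and known. We observe a sequence $y(t)$ such that

$$\#\{t:\ y(t)\ne y^0(t)\}\le m=m_N. \tag{2}$$

The positions and values of the outliers may depend on $\theta^0$, on all the errors and on further randomization. They may not depend on the random draws of the estimation algorithm.

Without outliers, least squares estimators (LSEs) of the rates converge at the rate $N^{-5/2}$ [13]. A finite-step method in the tradition of [1] reproduces their limit law [14], and weighted LSEs are treated in [15]. Mittal, Kundu and Mitra [16] combine the two methods. Their main theorem asserts that a weighted update improves an error $O_p(N^{-2-\delta})$ to $O_p(N^{-2-2\delta})$ if $\delta\le1/4$, and gives asymptotic normality if $\delta>1/4$. It assumes i.i.d. errors with four moments and $m=0$. The starting value comes from a search over about $N^2$ points.

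Related results under stochastic noise include regression quantiles for chirps [2], least absolute deviations for sinusoids [18] and an interpolation method for one chirp [22]. Arbitrary outliers have been studied for sums of sinusoids [9, 10]. In particular, Chen and De [9] give fast algorithms for randomly placed outliers, and a slower one for adversarially placed outliers when the amplitudes lie on a lattice. For breakdown points in linear models with fixed designs, see [17]. We know of no earlier result that gives the exact tolerable fraction of outliers for a chirp model.

This paper makes three contributions.

1. We prove a version of the main theorem of [16] that allows arbitrary outliers (Theorem 2). Suppose that no two rates differ by a rational multiple of $2\pi$. Under the error assumption of [16], the update attains the LSE covariance with $o(N^{1/3})$ outliers. We also show that the theorem of [16] needs an extra condition on the weight (Proposition 1).
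2. For such rates, bounded amplitudes and errors with a bounded, circularly symmetric, unimodal density, no starting value is needed. An algorithm with nearly linear cost works for every outlier fraction below a threshold $\alpha^*$ (Theorem 3). Above $\alpha^*$, the true rates cannot be distinguished from others (Theorem 4).
3. We compute $\alpha^*$ for $p=1$ at every noise level, and its small-noise limit for every $p$ (Theorem 5).

Several tools are borrowed. The update is a one-step M-estimator [4], and its use after a high breakdown start goes back at least to [20]. The selection by pairwise tests follows Birgé [5]; see Baraud [3] for tests based on total variation in regression. Lag products for chirps are due to Peleg and Porat [19], and a related randomized search for quadratic phases is in [21]. The lower bounds use the usual two-point method for contamination, as in [8]. The new ingredients are the evaluation of the threshold, the reduction in Lemma B.1, and the proof that outliers below the threshold cannot hide the rates from a fast search (Lemma B.3).

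Section 2 treats the one component elementary chirp (OCEC) model and Section 3 the MCEC model. Section 4 discusses the score function, and Section 5 concludes. The proofs are in the appendices.

## 2. OCEC Model

In this section $p=1$, so that $y^0(t)=A^0e^{i\beta^0t^2}+\epsilon(t)$, with $0<|A^0|\le S$ for a known $S$. Throughout the paper the errors are i.i.d. copies of a variable $\epsilon$, and $\mathbb C$ is identified with $\mathbb R^2$. Our estimator applies a score function $\psi_N:\mathbb R^2\to\mathbb R^2$, with Jacobian $\dot\psi_N$, to the residuals.

**Assumption 1.** *The functions $\psi_N$ are twice continuously differentiable, with first and second derivatives bounded uniformly in $N$, and $|\psi_N|\le b_N$, where $1\le b_N<\infty$. Further, $\sqrt N\,E\psi_N(\epsilon)\to0$, $E\dot\psi_N(\epsilon)\to\lambda I_2$ with $\lambda>0$, and $\psi_N(\epsilon)$ converges in $L^2$ to a vector with covariance $(\tau^2/2)I_2$. We put $V=\tau^2/\lambda^2$.*

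**Assumption 2.** *The error has a bounded density $g(|z|)$, where $g$ is non-increasing.*

Section 4 shows that Assumption 1 can always be met under Assumption 2, and also under the error assumption of [16]. Under Assumption 2, define

$$H(x)=P(|\operatorname{Re}\epsilon|\le x/2),\qquad x\ge0.$$

The density of $\operatorname{Re}\epsilon$ is even, non-increasing on $[0,\infty)$ and bounded by $\kappa=2\int_0^\infty g<\infty$. Hence $H$ is non-decreasing, concave, subadditive and $\kappa$-Lipschitz, and it vanishes only at $0$. The density of $a+\epsilon$ is at least that of $a'+\epsilon$ on the half-plane closer to $a$, and at most that density on the other half-plane. Therefore $H(|a-a'|)$ is the total variation distance between these two laws.

### 2.1. The Weighted Update

Let $w$ be a positive continuous weight, let $c_{k+1}=\int_0^1s^kw(s)\,ds$, and suppose that $3c_5\ne c_3$. The update of [16] is

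$$\breve\beta=\tilde\beta+\frac{3c_1}{(3c_5-c_3)N^4}\operatorname{Im}\frac{\sum_t y(t)w(t/N)(t^2-N^2/3)e^{-i\tilde\beta t^2}}{\sum_t y(t)w(t/N)e^{-i\tilde\beta t^2}}. \tag{3}$$

Its stated asymptotic variance is

$$V_w=\frac{\sigma^2\int_0^1w^2(s)(3s^2-1)^2ds}{2(3c_5-c_3)^2|A^0|^2}.$$

**Proposition 1.** *Let $m=0$, $E\epsilon=0$ and $E|\epsilon|^2=\sigma^2<\infty$.*

(a) *If $\tilde\beta=\beta^0+N^{-2-\delta}$ with $0<\delta<1/2$, then*
$$N^{2+\delta}(\breve\beta-\beta^0)\xrightarrow{p}\frac{c_3(3c_3-c_1)}{c_1(3c_5-c_3)}.$$

(b) *If $3c_3=c_1$, then $V_w\ge45\sigma^2/(8|A^0|^2)$.*

*Proof.* See Appendix A.

Thus Theorem 1 of [16] requires $3c_3=c_1$. For $w(s)=1+s$, for example, the limit in (a) is $35/186$, so the order of the error does not improve. When the condition holds, (b) shows that the variance is at least that of the LSE.

### 2.2. Estimation under Arbitrary Outliers

Let $\hat\beta$ be the output of the algorithm of Section 3.2 with $p=1$. It uses three updates and $O(N\log^{10}N)$ operations in all.

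**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let*
$$\alpha^*=\tfrac16H(\sqrt3\,|A^0|).$$

(a) *If $\limsup m/N<\alpha^*$, then, modulo $2\pi$,*
$$\hat\beta-\beta^0=O_p\big(\min\{N^{-2},\ N^{-5/2}+b_NmN^{-3}\}\big).$$

(b) *If $b_Nm=o(\sqrt N)$, then $N^{5/2}(\hat\beta-\beta^0)\xrightarrow{d}\mathcal N\big(0,\,45V/(8|A^0|^2)\big)$.*

(c) *If $\liminf m/N>\alpha^*$, the outliers can be chosen so that no estimator of the rate is consistent at both $(A^0,\beta^0)$ and $(A^0e^{-2\pi i/3},\beta^0+2\pi/3)$.*

*Proof.* See Appendix A.

For Gaussian errors, $\alpha^*=\frac16\operatorname{erf}(\sqrt3|A^0|/(2\sigma))$, which is about $0.13$ when $|A^0|=\sigma$. The constant $1/6$ has an arithmetic origin. Since $t^2\equiv1\pmod3$ unless $3$ divides $t$, the two signals in (c) agree at two thirds of the time points.

## 3. MCEC Model

Rates are taken in $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\|\xi\|$ is the distance from $\xi$ to $0$. We call $\xi\in\mathbb T$ *rational* if it is a rational multiple of $2\pi$, and *irrational* otherwise. Let $\Theta$ be the set of all $\theta=(A_{R1},A_{I1},\beta_1,\dots,A_{Rp},A_{Ip},\beta_p)$ with $|A_k|\le S$, where $A_k=A_{Rk}+iA_{Ik}$.

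**Assumption 3.** *$0<|A_k^0|\le S$ for all $k$, and $\beta_j^0-\beta_k^0$ is irrational for $j\ne k$.*

Unlike [16], we allow equal amplitudes. The condition on the rates excludes a null set and is empty for $p=1$. Merely distinct rates would not identify the model. Indeed, $t^2$ takes only two values modulo $3$, so a signal with rates $\beta$ and $\beta+2\pi/3$ can also be written with rates $\beta$ and $\beta+4\pi/3$.

Put $D_N=\operatorname{diag}(1,1,N^2,\dots,1,1,N^2)$ and

$$\Delta_N(\theta,\theta')=\min_\pi\max_k\big(|A_k-A'_{\pi(k)}|+N^2\|\beta_k-\beta'_{\pi(k)}\|\big),$$

where $\pi$ runs over permutations. The components of an estimator are labelled so as to attain this minimum against $\theta^0$. Let $\Gamma$ be block diagonal with blocks

$$\Gamma_k=\begin{pmatrix}1&0&-A^0_{Ik}/3\\0&1&A^0_{Rk}/3\\-A^0_{Ik}/3&A^0_{Rk}/3&|A_k^0|^2/5\end{pmatrix}.$$

Each block is positive definite, and $(\Gamma_k^{-1})_{33}=45/(4|A_k^0|^2)$.

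### 3.1. Joint Robust Update

Let $X_t(\theta)$ be the real $2\times3p$ matrix whose columns, read as complex numbers, are $e^{i\beta_kt^2}\big(1,\ i,\ iA_k(t/N)^2\big)$ for $k=1,\dots,p$. Define

$$U(\theta)=\frac1N\sum_tX_t^\top\psi_N\big(y(t)-f_\theta(t)\big),\qquad J(\theta)=\frac1N\sum_tX_t^\top\dot\psi_N\big(y(t)-f_\theta(t)\big)X_t,$$

$$\theta^+=\theta+D_N^{-1}J(\theta)^{-1}U(\theta). \tag{4}$$

If $J(\theta)$ is singular, put $\theta^+=\theta$.

**Theorem 2.** *Suppose that Assumptions 1 and 3 hold, $m=o(N)$, and $\Delta_N(\tilde\theta,\theta^0)=O_p(r_N)$ with $r_N\to0$.*

(a) *$\Delta_N(\tilde\theta^+,\theta^0)=O_p(r_N^2+N^{-1/2}+b_Nm/N)$.*

(b) *If $r_N=o(N^{-1/4})$ and $b_Nm=o(\sqrt N)$, then*
$$\sqrt N\,D_N(\tilde\theta^+-\theta^0)\xrightarrow{d}\mathcal N\big(0,\tfrac V2\Gamma^{-1}\big).$$

*Proof.* See Appendix B.

In the setting of [16], $m=0$ and the initial rates have error $O_p(N^{-2-\delta})$ with $\delta\le1/2$. The fitted chirps then differ from the true ones by $O_p(N^{-\delta})$, uniformly in $t$, so joint linear regression gives amplitudes with error $O_p(N^{-\delta})$. Theorem 2 therefore applies with $r_N=N^{-\delta}$.

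### 3.2. Robust Efficient Algorithm

Put $K=\lceil\log N\rceil$ and $\eta=1/(13p)$. All random draws below are uniform and independent. The algorithm uses neither $m$ nor the error density.

**Step 1 (screening).** Let $z_t=y(t)/(1+|y(t)|)$. For each pair $0\le a,b\le K$, put $\zeta_t=z_t^a\bar z_t^b$ and

$$T_{ab}(\xi)=\frac1N\sum_{t\le N}\zeta_te^{-i\xi t^2},\qquad F_h(\omega)=\frac1N\sum_{t\le N-h}\zeta_{t+h}\bar\zeta_te^{-i\omega t}.$$

- Draw $K$ lags $h$ from $\{1,\dots,N-1\}$. Compute each $F_h$ at the multiples of $2\pi/(KN)$ by the fast Fourier transform.
- Whenever $|F_h(\omega)|\ge1/K$, list the $2h$ solutions of $2h\xi=\omega$ in $\mathbb T$, rounded to the nearest multiple of $2\pi/(KN^2)$.
- For each listed $\xi$, estimate $T_{ab}(\xi)$ by averaging $K^4$ randomly drawn terms. Keep $\xi$ if the estimate has modulus at least $2/K$.

Let $\mathcal L$ consist of $0$ and the kept points. If more than $K^9$ distinct points are kept, use only the first $K^9$.

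**Step 2 (candidates).** Let $\mathcal C$ be the set of all solutions $\xi\in\mathbb T$ of

$$q\xi=l_1\xi_1+\dots+l_p\xi_p,\qquad \xi_r\in\mathcal L,$$

with integers $1\le q\le K$ and $|l_r|\le K$. Let $\mathcal G^*\subset\Theta$ be the grid with amplitudes in $N^{-\eta}(\mathbb Z+i\mathbb Z)$ and rates in $2\pi\mathbb Z/\lceil N^{2+\eta}\rceil$. Let $\mathcal G$ consist of the points of $\mathcal G^*$ whose rates all lie within $N^{-2}$ of $\mathcal C$.

**Step 3 (pairwise tests).** Draw $\lceil\sqrt N\rceil$ indices $t$. Let $W(\theta,\theta')$ be the average over these indices of

$$\operatorname{sgn}\big(|y(t)-f_{\theta'}(t)|-|y(t)-f_\theta(t)|\big).$$

Choose $\tilde\theta\in\mathcal G$ to minimize

$$R(\theta)=\max\{\Delta_N(\theta,\theta'):\ \theta'\in\mathcal G,\ W(\theta,\theta')\le0\}.$$

**Step 4 (updates).** Starting from $\tilde\theta$, apply (4) exactly $L=\lceil\log_2(7p)\rceil$ times. Let $\hat\theta$ be the result if its $\Delta_N$-distance from $\tilde\theta$ is at most $N^{-\eta/2}$. Otherwise let $\hat\theta=\tilde\theta$.

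To define the threshold, let $\Theta'$ be the set of $\theta\in\Theta$ whose rate vector is not a permutation of $\beta^0$. Put

$$d_N(\theta)=\frac1N\sum_{t\le N}H\big(|f_{\theta^0}(t)-f_\theta(t)|\big),\qquad d(\theta)=\lim_{N\to\infty}d_N(\theta),\qquad \alpha^*=\frac12\inf_{\theta\in\Theta'}d(\theta). \tag{5}$$

The limit exists by fact (F1) of Appendix A.

**Theorem 3.** *Suppose that Assumptions 1, 2 and 3 hold and that $\limsup m/N<\alpha^*$.*

(a) *The algorithm uses $O(N\log^{10}N)$ arithmetic operations, function evaluations and random draws.*

(b) *$\Delta_N(\hat\theta,\theta^0)=O_p\big(\min\{1,\ N^{-1/2}+b_Nm/N\}\big)$.*

(c) *If $b_Nm=o(\sqrt N)$, then $\sqrt N\,D_N(\hat\theta-\theta^0)\xrightarrow{d}\mathcal N\big(0,\frac V2\Gamma^{-1}\big)$.*

*Proof.* See Appendix B.

In particular, the rates are estimated to within $O_p(N^{-2})$ for every fixed outlier fraction below $\alpha^*$. The next theorem gives the converse bounds.

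**Theorem 4.** *Suppose that Assumptions 2 and 3 hold.*

(a) *If $\theta'\in\Theta'$ and $\liminf m/N>d(\theta')/2$, the outliers can be chosen so that the total variation distance between the laws of the data under $\theta^0$ and $\theta'$ tends to $0$. Such a $\theta'$ exists whenever $\liminf m/N>\alpha^*$.*

(b) *Let the errors be Gaussian and $m\le N$. Obtain $\theta_N$ from $\theta^0$ by adding $s_N=c\max(N^{-5/2},mN^{-3})$ to $\beta^0_1$, where $c>0$ is a sufficiently small constant. For large $N$ and suitable outliers, every estimator of the rates has error at least $s_N/2$, with probability at least $1/4$, under $\theta^0$ or under $\theta_N$.*

*Proof.* See Appendix B.

For bounded $b_N$, the order in Theorem 3(b) matches this lower bound.

**Theorem 5.** *Suppose that Assumptions 2 and 3 hold.*

(a) *$0<\alpha^*\le\frac16H(\sqrt3\min_k|A_k^0|)$, with equality on the right if $p=1$. The upper bound equals $d(\theta')/2$ for some $\theta'\in\Theta'$ that also satisfies Assumption 3.*

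(b) *If $\theta^0$ is fixed and the errors are multiplied by $\sigma$, then $\alpha^*\to1/6$ as $\sigma\to0$.*

*Proof.* See Appendix B.

## 4. Choice of Score Function

Fix a smooth $u:[0,\infty)\to(0,1]$ such that $u=1$ on $[0,1]$ and $ru(r)$ is non-decreasing and equals $2$ for $r\ge3$. Put $\psi^{(b)}(z)=z\,u(|z|/b)$ for $b\ge1$. Then $|\psi^{(b)}|\le2b$, and its first and second derivatives are bounded uniformly in $b$.

**Fixed $b$.** Under Assumption 2, rotation invariance gives Assumption 1 with constant $b_N$. Here $\lambda>0$ because $\dot\psi^{(b)}$ is symmetric with positive trace. No moments are needed. The rate error is $O_p(N^{-5/2}+mN^{-3})$, and normality holds for $m=o(\sqrt N)$.

**Growing $b$.** Under Assumption 2 with $E|\epsilon|^2=\sigma^2<\infty$, any $b\to\infty$ gives $V=\sigma^2$, by dominated convergence. The limit covariance is then that of the LSE, which is the Cramér–Rao bound for Gaussian errors. The choice $b=\log N$ attains it with $o(\sqrt N/\log N)$ outliers. The threshold $\alpha^*$ does not depend on the score.

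**The errors of [16].** Suppose only that $\epsilon$ has mean zero, covariance $(\sigma^2/2)I_2$ and a finite fourth moment. Then

$$|E\psi^{(b)}(\epsilon)|\le E\big[|\epsilon|1\{|\epsilon|>b\}\big]=o(b^{-3}).$$

Hence $b=N^{1/6}$ satisfies Assumption 1 with $V=\sigma^2$, and Theorem 2(b) allows $m=o(N^{1/3})$.

## 5. Conclusion

Under Assumptions 1–3, a randomized search followed by a fixed number of updates estimates the frequency rates for every outlier fraction below the exact threshold. The results are asymptotic. The constants in the search are large, and no claim is made about its speed at moderate sample sizes. The boundary case $m/N\to\alpha^*$, rates with rational differences and unknown $p$ are not treated.

## Appendix A. OCEC Model

Write $\mathsf M[a_t]=\lim N^{-1}\sum_{t\le N}a_t$. We use the following classical facts.

**(F1)** If $Q$ is a real polynomial of positive degree whose leading coefficient is irrational in $\mathbb T$, then $\mathsf M[e^{iQ(t)}]=0$ (Weyl). So $G(\xi)=\mathsf M[e^{i\xi t^2}]$ vanishes for irrational $\xi$. If $\xi$ has finite order $q$, then $|G(\xi)|^2$ is $1/q$, $0$ or $2/q$ according as $q$ is odd, twice an odd number or divisible by $4$ (Gauss). Thus $|G(\xi)|^2\le1/2$ for $\xi\ne0$. For fixed rates $\xi_j$, the empirical law of $(e^{i\xi_jt^2})_j$ converges weakly, because its Fourier coefficients converge.

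**(F2)** For every $c>0$ there is a $C$ such that $|N^{-1}\sum_{t\le N}e^{i\xi t^2}|\ge c$ implies $\|q\xi\|\le CN^{-2}$ for some integer $1\le q\le C$ [11, Section 4].

**(F3)** If $a_t$ is bounded and has a mean, and $\varphi$ is continuous, then $N^{-1}\sum_{t\le N}\varphi(t/N)a_t\to\mathsf M[a_t]\int_0^1\varphi$.

**(F4)** The equation $t_1^2+t_2^2=t_3^2+t_4^2$ has $O(N^2\log N)$ solutions in $\{1,\dots,N\}^4$ (see [6]).

***Proof of Proposition 1:*** Put $h=N^{-\delta}$, and let $c_{k,N}\to c_k$ be the corresponding Riemann sums. The real constant $N^2/3$ does not affect the imaginary part in (3). That imaginary part therefore equals

$$N^2\operatorname{Im}\frac{c_{3,N}-ihc_{5,N}+O_p(h^2+N^{-1/2})}{c_{1,N}-ihc_{3,N}+O_p(h^2+N^{-1/2})}=-N^2h\Big(\frac{c_1c_5-c_3^2}{c_1^2}+o_p(1)\Big).$$

Substitution in (3) gives (a). If $3c_3=c_1$, then $\int_0^1w(s)(3s^2-1)\,ds=0$, and so

$$3c_5-c_3=\int_0^1w(s)(3s^2-1)(s^2-\tfrac13)\,ds.$$

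Part (b) follows from the Cauchy–Schwarz inequality and $\int_0^1(s^2-\frac13)^2ds=4/45$. ∎

**Lemma A.1.** *Under Assumption 2, for all $A,B\in\mathbb C$ and all nonzero $\xi\in\mathbb T$,*
$$\mathsf M\big[H(|Ae^{i\xi t^2}-B|)\big]\ge\tfrac13H(\sqrt3|A|).$$

*Proof.* Let $\chi(x)=\min(|1-e^{ix}|,\sqrt3)$. Pair the terms $t$ and $t+1$. Subadditivity and concavity of $H$ give

$$2\,\mathsf M\big[H(|Ae^{i\xi t^2}-B|)\big]\ge\mathsf M\big[H(|A|\,|1-e^{i\xi(2t+1)}|)\big]\ge\frac{H(\sqrt3|A|)}{\sqrt3}\,\mathsf M\big[\chi(\xi(2t+1))\big].$$

It suffices to show that the last mean is at least $2/\sqrt3=1.1547\ldots$. On $[0,2\pi]$, the function $\chi(x)=\min(2\sin(x/2),\sqrt3)$ is concave. Its slope decreases from $1$ to $-1$, and its average is $I=2/\pi+1/\sqrt3>1.213$.

If $\xi$ is irrational, the mean equals $I$.

If $\xi$ has even order $q$, then $\xi(2t+1)$ runs uniformly over the odd multiples of $2\pi/q$. The mean is a midpoint sum of a concave function, so it is at least $I$.

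If $\xi$ has odd order $q$, then $\xi(2t+1)$ runs uniformly over all multiples of $2\pi/q$, and the mean is a trapezoidal sum. It equals $2/\sqrt3$ for $q=3$ and $(4\sin(\pi/5)+2\sqrt3)/5>1.163$ for $q=5$. On an interval of length $\ell$, the area between a concave function and its chord is at most $\ell^2/8$ times the decrease in slope. For $q\ge7$ the mean is therefore at least $I-\pi/(2q^2)>1.18$. ∎

***Proof of Theorem 1:*** Lemma A.1 gives $d(\theta)\ge\frac13H(\sqrt3|A^0|)$ on $\Theta'$. The second parameter in (c) attains this bound. Its signal equals the true one if $3\nmid t$, and is at distance $\sqrt3|A^0|$ from it if $3\mid t$. So the threshold (5) has the stated value, and the theorem is the case $p=1$ of Theorems 3 and 4(a). ∎

## Appendix B. MCEC Model

Write $f_0=f_{\theta^0}$. Constants may depend on $\theta^0$, $S$, the error law and the bounds on the derivatives of $\psi_N$.

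In the coordinates $v=D_N(\theta-\theta^0)$, the Jacobian of $f_\theta(t)$ is $X_t$. All derivatives of $f_\theta(t)$ up to order three are bounded, uniformly in $t\le N$ and $|v|\le1$. By (F1), (F3) and Assumption 3,

$$\frac1N\sum_tX_t(\theta^0)^\top X_t(\theta^0)\to\Gamma. \tag{B.1}$$

***Proof of Theorem 2:*** Regard $U$ and $J$ as functions of $v$, and let $U^0$ and $J^0$ be the same functions computed from $y^0$. For $|v|\le1$,

$$|U(v)-U^0(v)|\le Cb_Nm/N,\qquad |J(v)-J^0(0)|\le C(|v|+m/N).$$

By (B.1) and Chebyshev's inequality, $J^0(0)\to\lambda\Gamma$ in probability.

The derivative of $U^0$ at $0$ is $-J^0(0)$ plus an average of the $\psi_N(\epsilon(t))$ with bounded deterministic coefficients. This average is $O_p(N^{-1/2})$ by Assumption 1. On $|v|\le1$, the second derivatives of $U^0$ are bounded by $C(1+N^{-1}\sum_t|\psi_N(\epsilon(t))|)=O_p(1)$. Hence, uniformly on this ball,

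$$U^0(v)=U^0(0)-J^0(0)v+O_p(|v|^2+N^{-1/2}|v|).$$

Let $v$ and $v^+$ correspond to $\tilde\theta$ and $\tilde\theta^+$. With probability tending to one, $J(v)$ is invertible and $J(v)v^+=J(v)v+U(v)$. Therefore

$$v^+=(\lambda\Gamma+o_p(1))^{-1}\big[U^0(0)+O_p(r_N^2+N^{-1/2}r_N+b_Nm/N)\big].$$

In $\sqrt N\,U^0(0)$, replacing each $\psi_N(\epsilon(t))$ by its $L^2$ limit causes an error whose mean and variance tend to zero. The Lindeberg–Feller theorem and (B.1) then give $\sqrt N\,U^0(0)\xrightarrow{d}\mathcal N(0,\tau^2\Gamma/2)$. Both parts follow. ∎

The threshold (5) involves only fixed alternatives, while an estimator must also exclude alternatives that move with $N$. The next lemma relates the two.

**Lemma B.1.** *Let $\theta_N\in\Theta$ be given along a sequence $N\to\infty$. There are a subsequence, rates $\beta'_k$, real numbers $\gamma_k$ and amplitudes $B_k=\lim A_{k,N}$ with the following properties. Let $\theta(u)\in\Theta$ have rates $\beta'_k$ and amplitudes $B_ke^{i\gamma_ku^2}$.*

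(i) *If $\beta'_k=\beta_j^0$, then $N^2\|\beta_{k,N}-\beta_j^0\|\to|\gamma_k|$.*

(ii) *For every continuous $\Phi:\mathbb C\to\mathbb R$,*
$$\frac1N\sum_{t\le N}\Phi\big(f_0(t)-f_{\theta_N}(t)\big)\to\int_0^1\mathsf M\big[\Phi(f_0(t)-f_{\theta(u)}(t))\big]du.$$

*Proof.* Put $\xi_N=(\beta^0,\beta_N)\in\mathbb T^{2p}$. By a diagonal argument, pass to a subsequence on which the amplitudes converge and each $n\in\mathbb Z^{2p}$ is of one of two types. Either $N^2\|q\,n\cdot\xi_N\|\to\infty$ for every $q\ge1$, or

$$n\cdot\xi_N=\phi(n)+(\gamma(n)+o(1))N^{-2}, \tag{B.2}$$

with $\phi(n)$ rational and $\gamma(n)$ real. The vectors of the second type form a group $\Lambda$, on which $\phi$ and $\gamma$ are homomorphisms. If a nonzero multiple of $n$ lies in $\Lambda$, then $n$ is not of the first type, so $n\in\Lambda$.

On $Z_0=\mathbb Z^p\times\{0\}$, define $\phi(n)=n\cdot\xi_N$, which does not depend on $N$, and $\gamma(n)=0$. These definitions agree with (B.2) on $Z_0\cap\Lambda$, so both maps extend to $Z_0+\Lambda$. On this group,

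$$\phi(n)\text{ is rational if and only if }n\in\Lambda. \tag{B.3}$$

Let $Z_1$ be the group of vectors $n$ with $qn\in Z_0+\Lambda$ for some $q\ge1$. Since $\mathbb T$ is divisible, $\phi$ extends to $Z_1$. Property (B.3) persists, because both of its sides are unchanged when $n$ is replaced by $qn$.

The group $Z_1$ is a direct summand of $\mathbb Z^{2p}$. On a basis of a complement, choose values of $\phi$ such that no nontrivial integer combination of them differs from an element of $\phi(Z_1)$ by a rational. This excludes only a null set of choices. Now (B.3) holds on all of $\mathbb Z^{2p}$. Extend $\gamma$ to a real homomorphism on $\mathbb Z^{2p}$ as well.

Let $\beta'_k$ and $\gamma_k$ be the values of $\phi$ and $\gamma$ at the unit vector $e_{p+k}$. If $\beta'_k=\beta_j^0$, then $e_{p+k}-e_j\in\Lambda$ by (B.3), and (B.2) gives (i). For every $n$,

$$\frac1N\sum_{t\le N}e^{i(n\cdot\xi_N)t^2}\to G(\phi(n))\int_0^1e^{i\gamma(n)u^2}du.$$

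For $n\in\Lambda$ this follows from (B.2) and (F3). For $n\notin\Lambda$, the left side tends to zero by (F2), and the right side is zero by (B.3).

The right side is the $n$th Fourier coefficient of the average over $u$ of the limiting laws of $\big((e^{i\beta_j^0t^2})_j,(e^{i\gamma_ku^2}e^{i\beta'_kt^2})_k\big)$. So the empirical laws converge weakly to this average, which gives (ii). ∎

Since $H$ is concave, there is a $c_0>0$ such that

$$H(x)\ge c_0\max(x,x^2)\qquad\text{for }0\le x\le2pS. \tag{B.4}$$

**Lemma B.2.** *For every $c<2\alpha^*$ there is a $C$ such that, for all large $N$ and all $\theta\in\Theta$,*
$$d_N(\theta)\le c\quad\Longrightarrow\quad\Delta_N(\theta,\theta^0)\le C\,d_N(\theta).$$

*Proof.* Otherwise there are $\theta_N$, along a sequence $N\to\infty$, with $d_N(\theta_N)\le c$ and $d_N(\theta_N)/\Delta_N(\theta_N,\theta^0)\to0$. Apply Lemma B.1. If $\beta'$ were not a permutation of $\beta^0$, then

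$$\lim d_N(\theta_N)=\int_0^1d(\theta(u))\,du\ge2\alpha^*>c.$$

So after relabelling, $\beta'=\beta^0$. By (i), $\Delta_N(\theta_N,\theta^0)$ is bounded, and hence $d_N(\theta_N)\to0$. Now (B.4), part (ii) with $\Phi=|\cdot|^2$, and (F1) give

$$\int_0^1\sum_k|A_k^0-B_ke^{i\gamma_ku^2}|^2du=0.$$

Thus $B_k=A_k^0$ and $\gamma_k=0$, so $v=D_N(\theta_N-\theta^0)\to0$.

Uniformly in $t$, we have $f_{\theta_N}(t)-f_0(t)=X_t(\theta^0)v+O(|v|^2)$. This difference is at most $C|v|$ in modulus. By (B.1), its mean square is at least a positive multiple of $|v|^2$. So its mean modulus is at least a positive multiple of $|v|$. By (B.4) the same is true of $d_N(\theta_N)$, a contradiction. ∎

**Lemma B.3.** *Let $\limsup m/N<\alpha^*$. There is a constant $K_0$ such that, almost surely, the following holds for all large $N$. There are linearly independent $n_1,\dots,n_p\in\mathbb Z^p$, with entries at most $K_0$ in modulus, such that*
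$$\max_{a,b\le K_0}|T_{ab}(n_r\cdot\beta^0)|>1/K_0,\qquad r=1,\dots,p.$$

*Proof.* Put $\alpha=\limsup m/N$. Let $x_t=(e^{i\beta_k^0t^2})_k$, with limiting law $\nu$. Let $F(x)=\sum_kA_k^0x_k$ and $z(y)=y/(1+|y|)$. Let $\mu_0$ be the law of $(z(F(x)+\epsilon),x)$, where $x\sim\nu$ is independent of $\epsilon$. It is a law on a compact space, the product of the closed unit disc and a torus.

By the strong law for bounded independent variables, the empirical law of $(z(y^0(t)),x_t)$ converges weakly to $\mu_0$ almost surely. Let $\mathcal K$ be the set of laws with $x$-marginal $\nu$ that are within total variation distance $\alpha$ of $\mu_0$. Total variation is weakly lower semicontinuous. Hence $\mathcal K$ is weakly compact, and by (2) it contains every limit point of the empirical laws $\mu_N$ of $(z_t,x_t)$.

For $\mu\in\mathcal K$, put

$$\Sigma(\mu)=\Big\{n\in\mathbb Z^p:\ \int z^a\bar z^bx^{-n}d\mu\ne0\text{ for some }a,b\ge0\Big\}.$$

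We claim that $\Sigma(\mu)$ spans $\mathbb Q^p$. If not, some nonzero $l\in\mathbb Z^p$ is orthogonal to it. Let $O_s$ multiply each $x_k$ by $e^{il_ks}$ and leave $z$ unchanged. Then $O_s$ preserves all the moments above, so it preserves $\mu$ by the Stone–Weierstrass theorem.

It follows that $O_s$ preserves $\nu$, and that it moves $\mu_0$ by at most $2\alpha$ in total variation. The map $z(\cdot)$ is injective, so conditioning on $x$ gives

$$\int H\big(|F(x)-F(O_sx)|\big)\,d\nu(x)\le2\alpha\qquad\text{for every }s. \tag{B.5}$$

Choose $\xi$ such that $j\xi+n\cdot\beta^0$ is irrational for all integers $j\ne0$ and all $n\in\mathbb Z^p$. By (F1), the limiting law of $(x_t,e^{i\xi t^2})$ is the product of $\nu$ and the uniform law. The parameter $\theta'$ with amplitudes $A_k^0$ and rates $\beta_k^0+l_k\xi$ lies in $\Theta'$, and $d(\theta')$ is the average of the left side of (B.5) over $s\in[0,2\pi]$. Thus $2\alpha^*\le2\alpha$, a contradiction. This proves the claim.

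Let $\mathcal U_j$ be the set of laws for which there are $p$ independent vectors $n$, with entries at most $j$ in modulus, each having a moment with $a,b\le j$ of modulus greater than $1/j$. These sets are open and increasing, and by the claim they cover $\mathcal K$. So $\mathcal K\subset\mathcal U_{K_0}$ for some $K_0$, and $\mu_N\in\mathcal U_{K_0}$ for all large $N$. Finally, $\int z^a\bar z^bx^{-n}d\mu_N=T_{ab}(n\cdot\beta^0)$. ∎

**Lemma B.4.** *Let $\limsup m/N<\alpha^*$. With probability tending to one, every $\beta_k^0$ lies within $C/(KN^2)$ of a point of $\mathcal C$.*

*Proof.* Condition on the data. By Parseval's identity, $\sum_\omega|F_h(\omega)|^2\le K$, so each lag yields at most $K^3$ values of $\omega$. Step 1 therefore lists $O(NK^6)$ points. By Hoeffding's inequality [12], each estimate is in error by more than $1/K$ with probability at most $4e^{-K^2/4}$. With probability tending to one, no such error occurs.

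On this event every kept point has $|T_{ab}(\xi)|\ge1/K$. Summing over the multiples of $2\pi/(KN^2)$ and using (F4), we get

$$\sum_\xi|T_{ab}(\xi)|^4\le KN^2\cdot N^{-4}\cdot O(N^2\log N)=O(K^2).$$

So $O(K^6)$ distinct points are kept for each pair $(a,b)$, and $O(K^8)$ in all. For large $N$, none is discarded by the cap $K^9$.

Now let $|T_{ab}(\xi)|\ge c$, where $c=1/K_0$. Expanding the square gives

$$c^2\le\frac1N+\frac2N\sum_{h=1}^{N-1}|F_h(2h\xi)|.$$

Since $|F_h|\le1$, for large $N$ at least $c^2N/9$ lags satisfy both $h\ge c^2N/9$ and $|F_h(2h\xi)|\ge c^2/9$. One of them is drawn with probability at least $1-(1-c^2/9)^K$.

For such a lag, moving $2h\xi$ to the nearest grid frequency changes $F_h$ by at most $\pi/K$. So this frequency is used, and a point within $C/(KN^2)$ of $\xi$ is listed. At that point $|T_{ab}|\ge c-C/K\ge3/K$, so it is kept.

By Lemma B.3, with probability tending to one, $\mathcal L$ thus contains points $\xi_r$ within $C/(KN^2)$ of $n_r\cdot\beta^0$ for $r=1,\dots,p$. Cramer's rule gives

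$$q\beta_k^0=\sum_rl_{kr}\,(n_r\cdot\beta^0),$$

with integers $q\ge1$ and $l_{kr}$ bounded in terms of $p$ and $K_0$. Hence a solution of $q\xi=\sum_rl_{kr}\xi_r$ lies within $C'/(KN^2)$ of $\beta_k^0$. For large $N$, it belongs to $\mathcal C$. ∎

***Proof of Theorem 3:*** (a) Step 1 lists $O(NK^6)$ points and spends $O(K^4)$ operations on each, which dominates the cost of the Fourier transforms. The cap on $\mathcal L$ gives $|\mathcal C|\le N^{o(1)}$ and $|\mathcal G|\le N^{3p\eta+o(1)}$. Steps 2 and 3 therefore cost at most $N^{6/13+1/2+o(1)}=o(N)$. Step 4 costs $O(N)$.

(b) and (c). Obtain $\theta^\circ\in\mathcal G^*$ from $\theta^0$ by rounding the real and imaginary parts of the amplitudes towards zero, and the rates to the nearest grid point. Then $\Delta_N(\theta^\circ,\theta^0)=O(N^{-\eta})$ and

$$e_N:=\max_{t\le N}|f_{\theta^\circ}(t)-f_0(t)|=O(N^{-\eta}).$$

By Lemma B.4, $\theta^\circ\in\mathcal G$ with probability tending to one.

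Fix $\theta\in\mathcal G^*$ and $t$, and suppose that $x=|f_{\theta^\circ}(t)-f_\theta(t)|>0$. Then $y^0(t)$ is closer to $f_{\theta^\circ}(t)$ than to $f_\theta(t)$ exactly when the projection of $\epsilon(t)$ on a fixed direction is below a fixed level. This level is at least $x/2-e_N$. Hence

$$E\operatorname{sgn}\big(|y^0(t)-f_\theta(t)|-|y^0(t)-f_{\theta^\circ}(t)|\big)\ge H(x)-2\kappa e_N\ge H(|f_0(t)-f_\theta(t)|)-3\kappa e_N.$$

These inequalities also hold if $x=0$.

The outliers change the average of these signs over $t\le N$ by at most $2m/N$. Apply Hoeffding's inequality to the errors, and then to the indices drawn in Step 3. The grid $\mathcal G^*$ is deterministic and has polynomial size. So with probability tending to one, for all $\theta\in\mathcal G^*$,

$$W(\theta^\circ,\theta)\ge d_N(\theta)-2m/N-3\kappa e_N-2N^{-1/5}.$$

Thus $W(\theta^\circ,\theta)\le0$ implies $d_N(\theta)\le2m/N+CN^{-\eta}$. For large $N$ this bound is below some constant $c<2\alpha^*$, and Lemma B.2 gives $R(\theta^\circ)\le C'(m/N+N^{-\eta})$.

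Since $W$ is antisymmetric, one of $W(\theta^\circ,\tilde\theta)$ and $W(\tilde\theta,\theta^\circ)$ is at most zero. Therefore $\Delta_N(\tilde\theta,\theta^\circ)\le\max\{R(\theta^\circ),R(\tilde\theta)\}=R(\theta^\circ)$, and

$$\Delta_N(\tilde\theta,\theta^0)=O_p(N^{-\eta}+m/N). \tag{B.6}$$

By the rule in Step 4, $\Delta_N(\hat\theta,\theta^0)=O_p(N^{-\eta/2}+m/N)$, which is $O_p(1)$.

Put $\rho_N=b_Nm/N$. By passing to subsequences, it suffices to treat two cases. If $\rho_N\ge cN^{-\eta/2}$ for some $c>0$, the last bound already gives (b).

Otherwise $\rho_N=o(N^{-\eta/2})$. By (B.6) and Theorem 2(a), the $j$th iterate has error

$$O_p\big(N^{-2^j\eta}+N^{-1/2}+\rho_N\big).$$

This is $o_p(N^{-\eta/2})$ for $0\le j\le L$, so the last iterate is accepted with probability tending to one. Since $2^L\eta\ge7/13>1/2$, part (b) follows. Under the condition of (c), iterate $L-1$ has error $O_p(N^{-7/26})$, and Theorem 2(b) applies to the last update. ∎

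***Proof of Theorem 4:*** For any parameter $\theta'$, couple the uncontaminated samples under $\theta^0$ and $\theta'$ maximally, independently for each $t$. The number $Z$ of disagreements is a sum of independent indicators with mean $Nd_N(\theta')$.

If $Z\le2m$, form a hybrid sample that follows one sample at the first $\lceil Z/2\rceil$ disagreements and the other sample elsewhere. It differs from each sample in at most $m$ places. Under either parameter, the outlier mechanism draws the other sample from its conditional law. It outputs the hybrid if $Z\le2m$ and changes nothing otherwise. The two laws of the data are then within total variation distance $P(Z>2m)$.

In (a), $Z/N\to d(\theta')$ in probability, so $P(Z>2m)\to0$.

In (b), $|f_0(t)-f_{\theta_N}(t)|\le SN^2s_N$. If $m\ge\sqrt N$, then $EZ\le\kappa Scm$, so $P(Z>2m)\le\kappa Sc/2$. If $m<\sqrt N$, use no outliers. The Kullback–Leibler divergence is then at most $c^2S^2/\sigma^2$, where $\sigma^2=E|\epsilon|^2$, and Pinsker's inequality applies [7]. In both cases the total variation distance is at most $1/2$ for small $c$. The two rate vectors are at distance $s_N$, so no estimate is within less than $s_N/2$ of both. This proves (b). ∎

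***Proof of Theorem 5:*** By Assumption 3, any rate differs by a rational from at most one true rate. So each $\theta\in\Theta'$ falls into one of two cases.

- *Case 1.* For some $k$, all differences $\beta_k^0-\beta_j$ are irrational.
- *Case 2.* After relabelling, all $\xi_j=\beta_j^0-\beta_j$ are rational, and some $\xi_k$ is nonzero.

(a) Chirps whose rates have an irrational difference are orthogonal for $\mathsf M$. Hence $\mathsf M[|f_0-f_\theta|^2]$ is at least $|A_k^0|^2$ in Case 1. In Case 2 it is at least

$$\mathsf M\big[|A_k^0e^{i\xi_kt^2}-A_k|^2\big]\ge|A_k^0|^2\big(1-|G(\xi_k)|^2\big)\ge|A_k^0|^2/2.$$

By (B.4), $\alpha^*>0$. For the upper bound, replace a component with the smallest amplitude by $(A_k^0e^{-2\pi i/3},\beta_k^0+2\pi/3)$, as in the proof of Theorem 1. This preserves Assumption 3. Equality for $p=1$ is Lemma A.1.

(b) Fix $\theta\in\Theta'$, and let $Y$ have the limiting law of $f_0(t)-f_\theta(t)$. We first show that

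$$P(Y\ne0)\ge1/3. \tag{B.7}$$

The subgroup of $\mathbb T$ generated by the $2p$ rates is the direct sum of a finite group of order $q$ and a free group with basis $\omega_1,\dots,\omega_r$. By (F1), $(e^{i\omega_jt^2})_j$ is uniformly distributed on the torus along each residue class $t\equiv a\pmod q$. Thus $Y$ has the law of $Q_a(x)$, where $a$ and $x$ are independent and uniform and each $Q_a$ is a trigonometric polynomial. Two rates contribute to the same monomial exactly when their difference is rational. A nonzero trigonometric polynomial vanishes only on a null set.

In Case 1, no $Q_a$ is the zero polynomial. In Case 2, $Q_a\equiv0$ requires $A_k^0e^{i\xi_ka^2}=A_k$. If this holds at both $a$ and $a+1$, then $(2a+1)\xi_k=0$. The order of $\xi_k$ must then be odd, at least $3$, and a divisor of $2a+1$. This happens for at most one third of the residues $a$. Hence $2P(Y\ne0)\ge2/3$, which proves (B.7).

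By (a), $\alpha^*\le1/6$. Suppose that (b) fails. Then there are $c<1/3$, scales $\sigma_n\to0$ and parameters $\theta_n\in\Theta'$ with $\mathsf M[H(|f_0-f_{\theta_n}|/\sigma_n)]<c$. Choose increasing $N_n$ so large that the average over $t\le N_n$ is also below $c$ and $\Delta_{N_n}(\theta_n,\theta^0)\ge n$. Apply Lemma B.1. By (i), the parameters $\theta(u)$ lie in $\Theta'$.

For $\ell>0$, concavity gives $H(x/\sigma_n)\ge H(\ell/\sigma_n)\min(1,x/\ell)$, and $H(\ell/\sigma_n)\to1$. By (ii),

$$\int_0^1\mathsf M\big[\min(1,|f_0-f_{\theta(u)}|/\ell)\big]du\le c.$$

Let $\ell\downarrow0$. Monotone convergence and (B.7) give $1/3\le c$, a contradiction. ∎

## References

[1] Z. D. Bai, C. R. Rao, M. Chow, and D. Kundu. "An efficient algorithm for estimating the parameters of superimposed exponential signals," *Journal of Statistical Planning and Inference*, vol. 110, 23–34, 2003.

[2] S. S. Banerjee, A. Mitra, and R. Mondal. "Asymptotic analysis of regression quantile estimators for real-valued chirp signal model," *Circuits, Systems, and Signal Processing*, vol. 43, 1053–1100, 2024.

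[3] Y. Baraud. "Tests and estimation strategies associated to some loss functions," arXiv:2003.12544, 2020.

[4] P. J. Bickel. "One-step Huber estimates in the linear model," *Journal of the American Statistical Association*, vol. 70, 428–434, 1975.

[5] L. Birgé. "Model selection via testing: an alternative to (penalized) maximum likelihood estimators," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 42, 273–325, 2006.

[6] V. Blomer and A. Granville. "Estimates for representation numbers of quadratic forms," *Duke Mathematical Journal*, vol. 135, 261–302, 2006.

[7] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*, Oxford University Press, 2013.

[8] M. Chen, C. Gao, and Z. Ren. "Robust covariance and scatter matrix estimation under Huber's contamination model," *Annals of Statistics*, vol. 46, 1932–1960, 2018.

[9] X. Chen and A. De. "Reconstruction under outliers for Fourier-sparse functions," arXiv:1907.04274, 2019.

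[10] C. Fernandez-Granda, G. Tang, X. Wang, and L. Zheng. "Demixing sines and spikes: robust spectral super-resolution in the presence of outliers," arXiv:1609.02247, 2016.

[11] B. Green and T. Tao. "The quantitative behaviour of polynomial orbits on nilmanifolds," *Annals of Mathematics*, vol. 175, 465–540, 2012.

[12] W. Hoeffding. "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, 13–30, 1963.

[13] A. Mittal, R. Grover, D. Kundu, and A. Mitra. "Estimation of the elementary chirp model parameters," *IEEE Transactions on Aerospace and Electronic Systems*, vol. 59, 5218–5234, 2023.

[14] A. Mittal, R. Grover, D. Kundu, and A. Mitra. "On efficient parameter estimation of elementary chirp model," *IEEE Transactions on Signal Processing*, vol. 71, 2352–2365, 2023.

[15] A. Mittal, D. Kundu, and A. Mitra. "On weighted least squares estimation of elementary chirp model," *IEEE Transactions on Aerospace and Electronic Systems*, 2025.

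[16] A. Mittal, D. Kundu, and A. Mitra. "On efficient robust estimation of elementary chirp model parameters," preprint.

[17] I. Mizera and C. H. Müller. "Breakdown points and variation exponents of robust M-estimators in linear models," *Annals of Statistics*, vol. 27, 1164–1177, 1999.

[18] Z. Naik and D. Kundu. "Least absolute deviations estimation for sinusoidal models," arXiv:2606.13242, 2026.

[19] S. Peleg and B. Porat. "Linear FM signal parameter estimation from discrete-time observations," *IEEE Transactions on Aerospace and Electronic Systems*, vol. 27, 607–616, 1991.

[20] D. G. Simpson, D. Ruppert, and R. J. Carroll. "On one-step GM estimates and stability of inferences in linear regression," *Journal of the American Statistical Association*, vol. 87, 439–450, 1992.

[21] M. Tulsiani and J. Wolf. "Quadratic Goldreich–Levin theorems," *SIAM Journal on Computing*, vol. 43, 730–766, 2014.

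[22] M. Wei, J. Li, Y. Wang, H. Chen, L. Gao, and H. Liu. "Deterministic DTFT interpolation for joint frequency and chirp-rate estimation: cell-uniform efficiency and threshold analysis," arXiv:2608.01756, 2026.
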